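# A short proof of the facet theorem for Symmetric Weight Matrix Knapsack patterns with a set of cardinality 1

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heintzmann, Bendotti and Rottner encode the 0-1 inequalities of the Symmetric Weight Matrix Knapsack Problem (SMKP) by patterns. Their main polyhedral theorem concerns a full-dimensional instance and a pattern with a set of cardinality 1. Leaving aside the bounds $x_{i1}\le 1$, such a pattern defines facets exactly when it satisfies three conditions, jointly called flexibility. This paper gives a short, self-contained proof. The original argument builds a family of independent points from a structural study of minimum-weight sub-patterns. We replace it with two exchange moves applied to solutions that attain the inequality.

## 1 Introduction

An instance of the (SMKP) has items $(i,j)$, where $i\in\{1,\dots,N\}$ is a group and $j\in\{1,\dots,M\}$ is a position in the group. The weight $w_j\ge 0$ of an item depends only on its position. A feasible solution takes an initial segment of each group and has total weight at most a capacity $C$. Item values play no role here, since only the convex hull of the feasible solutions is studied.

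Heintzmann, Bendotti and Rottner [4] introduced the problem in connection with the scheduling of hydroelectric units. Their Branch & Cut scheme generates flexible patterns and then separates the associated inequalities. Its main theoretical support is [4, Theorem 4], which shows that flexibility characterizes the facet-defining patterns with a set of cardinality 1.

Our contribution is a shorter proof of that theorem. As in [4], the polytope is assumed to be full-dimensional. We also make explicit one necessary exception, the bound $x_{i1}\le1$. The key observation is that when two feasible solutions exchange some of their groups, at least one of the two results is feasible. Either result gives the linear relation we need, so we never have to determine which one it is.

**Section 2** presents the polytope and earlier work. **Section 3** defines the patterns and proves the theorem. **Section 4** concludes.

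## 2 The Symmetric Weight Matrix Knapsack problem

### 2.1 The polytope

Let $P_{(SMKP)}$ be the convex hull of the vectors $x\in\{0,1\}^{N\times M}$ such that

$$\sum_{i=1}^N\sum_{j=1}^M w_jx_{ij}\le C,\qquad x_{ij}\le x_{i,j-1}\quad(j\ge2).$$

A 0-1 vector satisfying the order constraints is identified with its vector of *heights* $h\in\{0,\dots,M\}^N$, where $x_{ij}=1$ exactly when $j\le h_i$. We call any such $h$ a *solution*. With $W(j)=w_1+\dots+w_j$ and $W(0)=0$, its weight is $\sum_iW(h_i)$, and it is *feasible* if this weight is at most $C$. To *empty* a group is to give it height $0$, and to *fill* it is to give it height $M$.

### 2.2 Related work

The (SMKP) is a precedence-constrained knapsack problem. For that class, inequalities have been derived from covers and lifting [2, 5] and from cliques [1]. Patterns, flexibility and the theorem proved below are due to [4], and we know of no other proof of the theorem.

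The proof in [4] exhibits $NM$ independent points on the face. It introduces minimum-weight lower sub-patterns and restricts their shape (Properties 8–10 and Lemmas 1–6 there). It then fixes a tie-break rule, extracts a common sub-pattern and compares it with generalized lower sub-patterns (Properties 11 and 12). None of these constructions is needed here.

Three elementary ingredients are taken from [4] and proved again below. **Property 1** restates the necessity argument of [4, Properties 4–6]. **Property 2** is essentially [4, Property 7]. The move that empties a full group to make room in another appears in the proof of [4, Property 8].

The remaining tools are classical. We use the indirect method for facets [7, Chapter I.4], comparing pairs of solutions on the face, as Chvátal does for stable sets [3]. Replacing two 0-1 points by two others with the same sum is a familiar device in the study of adjacency (see [6] for adjacency on knapsack polytopes). What is new is its use in Case 2 of the proof of **Theorem 1**, where it replaces the study of lower sub-patterns.

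### 2.3 First polyhedral properties

Throughout, we make the standing assumption of [4] that a whole group fits in the knapsack:

$$W(M)\le C.\tag{fd}$$

Every solution with at most one nonzero height is then feasible. Differences of these solutions give all unit vectors, so $P_{(SMKP)}$ is full-dimensional.

Consequently, a valid inequality $c\cdot x\le k$, with $c\ne0$ and attained by some feasible solution, defines a facet exactly when the feasible solutions attaining it affinely span the hyperplane $c\cdot x=k$. Equivalently, *every linear equation satisfied by all these solutions is a multiple of $c\cdot x=k$.* This is the only polyhedral fact we use.

## 3 Pattern inequalities

### 3.1 Definitions

**Definition 1** (Pattern, score and rank). A *pattern* $\mathcal P$ consists of $N$ sets $S_1,\dots,S_N\subseteq\{1,\dots,M\}$. Item $(i,j)$ is *marked* if $j\in S_i$. Put $f_i(j)=|S_i\cap\{1,\dots,j\}|$ for $0\le j\le M$. The *score* of a solution $h$ is its number of marked items, $\sum_if_i(h_i)$. The *rank* $k$ of $\mathcal P$ is the largest score of a feasible solution. A feasible solution of score $k$ is *tight*.

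**Definition 2** (Pattern-facet). Pattern $\mathcal P$ is a *pattern-facet* if the inequality

$$\sum_{i=1}^N\sum_{j\in S_i}x_{ij}\le k\tag{1}$$

defines a facet of $P_{(SMKP)}$. The equality form of (1) is called the *pattern equation*.

In [4], a pattern stands for all inequalities obtained from (1) by permuting the groups. These permutations preserve $P_{(SMKP)}$, so either all of these inequalities define facets or none does. We may therefore number the sets as we wish.

**Definition 3** (Flexible pattern). Pattern $\mathcal P$ is *flexible* if:

- (i) no set $S_i$ is empty;
- (ii) for every $i$, some tight solution has height $M$ in group $i$;
- (iii) for every $i$ and every $j\in S_i$, some tight solution has height $j-1$ in group $i$.

**Remark 1.** These are the three conditions of [4], where (ii) and (iii) are phrased with variable sets called $k$-intersections. The items of a tight solution form a $k$-intersection. Conversely, adding all predecessors to a $k$-intersection gives a tight solution with the same highest item in each group. For $j=1$, condition (iii) asks for group $i$ to be empty, as in [4, Algorithm 2].

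**Definition 4** (Nontrivial pattern). A pattern is *nontrivial* if it has a marked item and (1) is not a bound $x_{i1}\le1$.

**Remark 2.** The bounds $x_{i1}\le 1$ must be set aside. Their pattern is never flexible, since (i) fails if $N\ge2$ and (iii) fails if $N=1$. Yet they can define facets, for instance when $M=1$ and $P_{(SMKP)}$ is the unit cube. For $N\ge 2$, the hypothesis $\min_i|S_i|=1$ of [4, Section 3.5] already excludes them.

### 3.2 Necessary facet-defining conditions

**Property 1** (Necessity). *Under (fd), a nontrivial pattern-facet is flexible.*

*Proof.* By (fd), we have $k\ge1$. If (ii) or (iii) fails, then one equation of the form

$$x_{iM}=0,\qquad x_{i,j-1}-x_{ij}=0\quad(j\ge2),\qquad\text{or}\qquad x_{i1}=1$$

holds for all tight solutions. The first two are not multiples of the pattern equation because $k\ne0$. Neither is the third, because the pattern is nontrivial. Hence (ii) and (iii) hold.

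Suppose that $S_i=\emptyset$, and take a tight $h$ with $h_i=M$. By (iii), $k$ is less than the total number of marked items, so $h$ misses a marked item in some group $l\ne i$. Emptying group $i$ and filling group $l$ raises the score without raising the weight. This contradicts the definition of $k$, so (i) holds. $\square$

### 3.3 Necessary and sufficient conditions for patterns with a set of cardinality 1

We first extend conditions (ii) and (iii) to all heights.

**Property 2** (Every height occurs). *If $\mathcal P$ is flexible, then for every group $i$ and every $j\in\{0,\dots,M\}$, some tight solution has height $j$ in group $i$.*

*Proof.* Use downward induction on $j$, starting from (ii). Suppose that a tight solution has height $j\ge1$ in group $i$. If $j\notin S_i$, removing item $(i,j)$ leaves it tight. If $j\in S_i$, height $j-1$ is supplied by (iii). $\square$

**Theorem 1** ([4, Theorem 4]). *Assume (fd), and let $\mathcal P$ be a nontrivial pattern with a set of cardinality 1. Then $\mathcal P$ is a pattern-facet if and only if it is flexible.*

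*Proof.* Necessity is **Property 1**. Conversely, let $\mathcal P$ be flexible, with $|S_1|=1$. Let $\sum_{i,j}a_{ij}x_{ij}=\alpha$ be an equation satisfied by all tight solutions. With $g_i(j)=a_{i1}+\dots+a_{ij}$ and $g_i(0)=0$, it reads

$$\sum_{i=1}^Ng_i(y_i)=\alpha\qquad\text{for every tight }y.\tag{2}$$

Since $f_1(M)=1$, we may subtract a multiple of the pattern equation and assume that $g_1(M)=0$. It remains to show that $a=0$, which also forces $\alpha=0$.

By (ii), fix a tight solution $h$ with $h_1=M$. We prove that

$$g_i(j)=g_i(h_i)\qquad\text{for all }i\text{ and all }0\le j\le M.\tag{3}$$

This gives $a_{ij}=g_i(j)-g_i(j-1)=0$, as required. There are two cases, according to the sign of the integer $d_i(j)=f_i(j)-f_i(h_i)$.

*Case 1: $d_i(j)\ge1$.* Then $i\ne1$. Starting from $h$, empty group $1$ and give height $j$ to group $i$. The weight changes by $W(j)-W(h_i)-W(M)\le0$, so the new solution is feasible. Its score is $k-1+d_i(j)$, which cannot exceed $k$. Hence $d_i(j)=1$ and the new solution is tight. Applying (2) to it and to $h$ gives

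$$g_i(j)-g_i(h_i)=g_1(M)=0.$$

*Case 2: $d_i(j)=-t$ with $t\ge0$.* By **Property 2**, take a tight $y$ with $y_i=j$. As $y$ and $h$ have the same score, the integers $d_l(y_l)$ for $l\ne i$ sum to $t$. By Case 1, none of them exceeds $1$. So there is a set $B$ of exactly $t$ groups $l\ne i$ with $d_l(y_l)=1$.

Let $h$ and $y$ exchange their heights on the groups of $I=B\cup\{i\}$. Since $\sum_{l\in I}d_l(y_l)=0$, both resulting solutions have score $k$. Their weights add up to those of $h$ and $y$, hence to at most $2C$. One of them is therefore feasible, and thus tight. Whichever it is, applying (2) to it and to the solution it came from gives

$$\sum_{l\in I}\bigl(g_l(y_l)-g_l(h_l)\bigr)=0.$$

The terms with $l\in B$ vanish by Case 1. What remains is $g_i(j)=g_i(h_i)$, which proves (3). $\square$

The two moves are illustrated in **Example 1**.

**Example 1.** Let $N=4$, $M=3$, $w=(2,1,1)$ and $C=6$. The pattern $S_1=S_2=S_3=\{2\}$, $S_4=\{1,3\}$ gives the inequality

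$$x_{12}+x_{22}+x_{32}+x_{41}+x_{43}\le2.$$

It is flexible, as shown by the tight solutions $(3,0,0,1)$, $(1,0,0,3)$, $(2,0,0,2)$, $(2,2,0,0)$ and their images under permutations of the first three groups. Take $h=(3,0,0,1)$.

For $(i,j)=(2,2)$, Case 1 produces the tight solution $(0,2,0,1)$, so $g_2(2)=g_2(0)$.

For $(i,j)=(4,0)$, Case 2 applies with $y=(2,2,0,0)$ and $I=\{2,4\}$. The exchange produces $(3,2,0,0)$, of weight $7$, and $(2,0,0,1)$, of weight $5$. The latter is tight, and comparing it with $y$ gives $g_4(0)=g_4(1)$.

**Remark 3.** Apart from the independence of the numbering, the symmetry of the weights was used only to ensure that emptying a full group leaves room to fill any other group. Hence, for a fixed assignment of the sets to the groups, **Theorem 1** holds with the same proof for arbitrary weights $w_{ij}\ge0$, provided that all groups have the same total weight and that this weight is at most $C$.

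**Remark 4.** As observed in [4], flexibility is not sufficient without a set of cardinality 1. For example, take $N=M=2$, $w=(1,1)$, $C=2$ and $S_1=S_2=\{1,2\}$. The tight solutions are $(2,0)$, $(1,1)$ and $(0,2)$. The pattern is flexible, but a facet of a four-dimensional polytope has at least four vertices.

## 4 Conclusion

For full-dimensional instances and nontrivial patterns with a set of cardinality 1, the facet characterization of [4] follows from two moves. Emptying the group with a single marked item shows that no group can gain more than one marked item over a fixed tight solution. Any loss in one group can then be balanced exactly by gains in others, and an exchange between two tight solutions determines the remaining coefficients.

When every set has at least two elements, gains may exceed one and exact balancing may fail. A natural next question is whether the same exchange leads to an efficiently testable characterization in that case.
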